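# Least Squares Sine Fitting of Noise-Free Quantized Data: Every Probability Law Is a Limit Law of the Amplitude Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the error distribution of the least squares amplitude estimator for a noise-free sine wave with uniformly random initial phase, sampled coherently at $N$ points by an ideal mid-tread quantizer. The amplitude, in quantization steps, ranges over $[\alpha N,\beta N]$ for arbitrary fixed $0<\alpha<\beta$. Errors are measured in units of the standard deviation predicted by the noise model of quantization. It is shown that the error, as a function of the phase, is universal: any measurable function with the obvious symmetries is approximated in measure, for all large $N$, on a positive fraction of the amplitudes. Hence every probability law is a limit law of the error along some sequence of amplitudes, even with vanishing bias. For $K$ between a constant and $c\sqrt{\log\log N}$, the fraction of amplitudes at which the coverage factor $K$ fails is $\exp(-\exp(\Theta(K^2)))$. The worst-case error is at least a constant times $\sqrt{\log\log N}$, and no nondecreasing correction of the estimate removes this factor.

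## I. Introduction

A measurement result is normally reported with an interval that should contain the measurand with a stated probability. For quantized data, this interval is often built from the noise model of quantization, which replaces the quantizer by independent uniform errors. The model is known to be inexact. One may still hope to repair it by correcting the bias and multiplying the predicted uncertainty by a safety factor. For sine fitting of noise-free data, this paper shows that no monotone correction and no fixed factor work at all amplitudes and record lengths.

### A. Sine Fitting and Coverage Intervals

Let $\hat A$ be the Least Squares (LS) estimate of the amplitude $A$ of a sine wave, computed from $N$ coherent samples quantized with step $\Delta$ [2]. According to the noise model, $\hat A-A$ is nearly Gaussian, with standard deviation

$$u:=\frac{\Delta}{\sqrt{6N}}. \tag{1}$$

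Carbone and Schoukens [1] analyzed the estimator without this model, taking the initial phase as the only random quantity. They gave series for the first two moments of $\hat A^2$, found its asymptotic bias, and showed that its variance vanishes as $N\to\infty$. Their simulations also show that the noise model can underestimate the variance at high resolution.

To obtain coverage intervals from such results, one needs an approximate error law, or at least a tail bound, that holds uniformly in the unknown amplitude. The question here is how far their analysis can be extended in this direction.

### B. The State of the Art

For additive Gaussian noise and no quantizer, the bias and distribution of $\hat A$ are treated in [3], [4]. The harmonics of a quantized sinusoid are described in [5], and the validity of the noise model at low signal levels is examined in [6]. Estimators designed to replace the LS fit are proposed in [7], [8].

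The same reconstruction problem is studied in frame theory. Jimenez, Wang and Wang [9] justify the noise model as $\Delta\to0$ for suitable fixed frames and random inputs with a density. Wang and Xu [10] show that the error for highly redundant planar frames has sharp order $\Delta^{3/2}$, which is better than the order $\Delta^{4/3}$ in [1]. Higher dimensions and random frames are treated in [11], [12]. To the author's knowledge, the possible error laws have not been described when $N$ and $A/\Delta$ grow together.

Several ideas used below come from other fields:

- Random series indexed by primitive lattice vectors describe the limit laws of lattice point errors, by work of Heath-Brown [13] and Bleher [14]. See [15] for a recent survey of randomized lattice point problems.
- Deriving universality from the support of a random model is Bagchi's approach [17] to Voronin's theorem on the zeta function [16]. Doubly exponential tails are known for $|\zeta(1+it)|$ [18].
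- Making Fourier coefficients small by changing a function on a small set goes back to Menshov and, at the decay rate $m^{-1/2}$, to Ivashev-Musatov. See Körner's accounts [19], [20]. Lemma C.1 adapts this device.

### C. Summary of the Main Results

Table I lists what is proved. Section II motivates the setting, Section III states the results, and Section IV discusses them. The proofs are in the Appendices.

**Table I. Properties of the normalized error $(\hat A-A)/u$ under Assumptions 1–3, for large $N$**

| Topic | Property |
|---|---|
| Dependence on the phase | approximates in measure any function with the required symmetries, on a positive fraction of amplitudes (Theorem 1) |
| Distribution | can converge to any probability law, while its mean tends to zero (Corollary 1) |
| Coverage factor $K$ | fails on a fraction $\exp(-\exp(\Theta(K^2)))$ of amplitudes, for $K_0\le K\le c\sqrt{\log\log N}$ (Theorem 2, Corollary 2) |
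| Bias correction | after any nondecreasing correction, has magnitude at least $c\sqrt{\log\log N}$ with probability at least $1/3$ at some amplitude (Theorem 3) |

## II. System Model and a Motivating Example

The signal chain is that of [1]. For $j=0,\dots,N-1$, the input and output samples are

$$s_j:=-A\cos\Big(\frac{2\pi\lambda j}{N}+\varphi\Big),\qquad y_j:=\Delta\Big\lfloor \frac{s_j}{\Delta}+\frac12\Big\rfloor .$$

When $\lambda$ and $N\ge3$ are coprime, the LS amplitude estimate is

$$\hat A=\Big|\frac2N\sum_{j=0}^{N-1}y_j\,e^{-2\pi i\lambda j/N}\Big| . \tag{2}$$

The sampled phases are $2\pi/N$ apart. Thus no code is skipped once $N\ge2\pi A/\Delta$, and converter tests commonly use records whose length is proportional to the number of codes.

As an example, take a $b$-bit converter with $\Delta=2/2^b$, a record of length $N=4\cdot2^b$, and an amplitude between $0.5$ and $0.9$. The asymptotic bias is $O(\Delta^{3/2})$ [10], which here is $O(u)$. This suggests that $\hat A\pm Ku$ should be a valid 95% interval at all resolutions, for some constant $K$.

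The suggestion is false. By Theorem 1, for all large $b$ there is a fixed positive fraction of amplitudes at which the bias is smaller than $u/1000$ in magnitude and yet

$$\Pr\big(999\,u<\hat A-A<1001\,u\big)>0.999 .$$

## III. Error Distribution of the LS Amplitude Estimator

### A. Signal and System

All results use the following assumptions.

- **(Assumption 1)** The integers $\lambda$ and $N$ are coprime. The input has no noise or offset, and the quantizer is ideal and not overloaded.
- **(Assumption 2)** The phase $\varphi$ is uniform in $[0,2\pi)$. The symbols $\Pr$ and $E$ refer to $\varphi$, at a fixed amplitude.
- **(Assumption 3)** The normalized amplitude $a:=A/\Delta$ lies in $[\alpha N,\beta N]$, where $0<\alpha<\beta$ are fixed. Fractions of amplitudes are measured by $\mu_N$, the normalized Lebesgue measure on this interval.

Let $L$ be the least common multiple of $2$ and $N$. Apart from finitely many phases, $\hat A$ is an even function of $\varphi$ with period $2\pi/L$ (App. A). Define

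$$Z_a(t):=\frac{\hat A-A}{u}\quad\text{at }\varphi=t/L .$$

Then $Z_a$ belongs to the class $\mathcal M$ of real, even, $2\pi$-periodic measurable functions. On $\mathcal M$, put

$$\|f\|^2:=\frac1{2\pi}\int_0^{2\pi}f^2\,dt,\qquad d(f,g):=\frac1{2\pi}\int_0^{2\pi}\min(1,|f-g|)\,dt .$$

The metric $d$ describes convergence in measure, and $d(f,g)\le\|f-g\|$. Let $\mathcal H$ be the Hilbert space of those $f\in\mathcal M$ with $\|f\|<\infty$.

### B. Mathematical Modeling

Even and odd $N$ are treated separately, so that $L/N$ is a constant. Put

$$r:=\frac aN\in[\alpha,\beta],\qquad \rho:=\frac{L}{2\pi a}.$$

Thus $\rho$ is a function of $r$, bounded above and away from zero. Let $\omega(y):=\sqrt{1-y^2}-y\arccos y$ for $0\le y\le1$, and $\omega(y):=0$ for $y>1$. For integers $k\ge1$ and $m\ge0$, define

$$c_{k,m}(r):=\frac{2\sqrt6}{\pi^2\sqrt r}\,k^{-3/2}\Big(1-\frac{m^2\rho^2}{k^2}\Big)_+^{1/4}, \tag{3}$$

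$$\Phi_{k,m}(a):=\pi\Big(k+\frac{mL}2\Big)+2\pi ka\,\omega\Big(\frac{m\rho}k\Big). \tag{4}$$

The index $k$ labels a harmonic of the quantizer characteristic, and $m$ labels an alias. A pair $(k,m)$ is *active* if $m\rho<k$, and *primitive* if $\gcd(k,m)=1$.

A *phase array* $\xi$ assigns an angle $\xi_p$ to every primitive pair $p$, and is extended to all pairs by $\xi_{lk,lm}:=l\,\xi_{k,m}$. By (4), $\Phi(a)$ is a phase array. Define

$$X_k(r,\xi):=\sum_{m\in\mathbb Z}c_{k,|m|}(r)\sin\Big(\xi_{k,|m|}-\frac\pi4\Big)e^{imt},\qquad S_Y:=\sum_{k\le Y}X_k . \tag{5}$$

App. A shows that $S_Y(r,\Phi(a))$ approximates $Z_a$. App. B shows that the active primitive phases behave as independent uniform angles when $a$ varies.

The $m$-th Fourier coefficient of $S_Y$ is always $O((1+|m|)^{-1/2})$, so these sums are not dense in $\mathcal H$. However, the squares of these bounds have a divergent sum. App. C uses this divergence to reach any target in the weaker metric $d$.

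### C. Amplitude LS-Based Estimation: Universality

**Theorem 1.** *Under Assumptions 1–3, for every $f\in\mathcal M$ and $\varepsilon>0$,*

$$\liminf_{N\to\infty}\ \mu_N\big\{a:\ d(Z_a,f)<\varepsilon\ \text{ and }\ |E\hat A-A|<\varepsilon u\big\}>0 .$$

The example in Section II is the case $f\equiv1000$. The two conditions are compatible because a small set of phases carries very large errors of the opposite sign.

**Corollary 1.** *For every probability law on $\mathbb R$, there are amplitudes $a_N\in[\alpha N,\beta N]$ along which $(\hat A-A)/u$ converges in distribution to that law and $(E\hat A-A)/u\to0$.*

### D. Amplitude LS-Based Estimation: Coverage Factors

The next result shows how large the error can be made at a given $N$, and how often this happens.

**Theorem 2.** *Under Assumptions 1–3, let $f\in\mathcal M$ and $\varepsilon>0$. There are $c,C,K_0>0$, depending only on $\alpha,\beta,f,\varepsilon$, such that whenever $K_0\le K\le c\sqrt{\log\log N}$,*

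$$\mu_N\{a:\ d(Z_a/K,f)<\varepsilon\}\ \ge\ \exp\big(-e^{CK^2}\big), \tag{6}$$

$$\mu_N\{a:\ \|Z_a\|>K\}\ \le\ \exp\big(-e^{cK^2}\big). \tag{7}$$

**Corollary 2.** *Fix $0<\gamma<1$. There are $c,C,K_0>0$, depending only on $\alpha,\beta,\gamma$, such that for $K_0\le K\le c\sqrt{\log\log N}$,*

$$\exp\big(-e^{CK^2}\big)\le\mu_N\big\{a:\ \Pr(|\hat A-A|\le Ku)<\gamma\big\}\le\exp\big(-e^{cK^2}\big).$$

In particular, for every large $N$, the interval $\hat A\pm cu\sqrt{\log\log N}$ has coverage probability below $\gamma$ at some amplitude. Here $\gamma$ may be fixed arbitrarily small.

### E. Amplitude LS-Based Estimation: Effect of Bias Correction

By the bias formula in [1], when $N\to\infty$ with $A$ and $\Delta$ fixed, $\hat A$ tends to

$$\frac{4\Delta}{\pi}\sum_{k\ge1}\Big(1-\frac{(k-\frac12)^2\Delta^2}{A^2}\Big)_+^{1/2}.$$

This expression is increasing for $A>\Delta/2$, so its inverse is a natural bias correction. Neither this nor any other nondecreasing correction gives uniform accuracy $O(u)$.

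**Theorem 3.** *Under Assumptions 1–3, there is $c=c(\alpha,\beta)>0$ with the following property for all large $N$. For every nondecreasing function $T$, which may depend on $N$ and $\Delta$, some $a\in[\alpha N,\beta N]$ satisfies*

$$\Pr\Big(|T(\hat A)-A|\ge c\,u\sqrt{\log\log N}\Big)\ge\frac13 .$$

## IV. Results and Discussion

### A. Consequences for Uncertainty Evaluation

Under Assumptions 1–3, the analysis in [1] cannot be completed by a central limit theorem at scale $u$, or by a fixed coverage factor, valid at all amplitudes. The same holds for the square amplitude, which is the main parameter in [1]. Indeed, $|\hat A-A|\le\Delta$ gives

$$\frac{\hat A^2-A^2}{2Au}=\frac{\hat A-A}{u}+O(N^{-1/2}).$$

Corollary 2 also has a positive reading. Suppose that failure is tolerated on a small fraction $\delta$ of amplitudes, with $\delta\ge\exp(-(\log N)^{c'})$ for a suitable $c'>0$. Then a coverage factor of order $\sqrt{\log\log(1/\delta)}$ is necessary and sufficient. Exceptional amplitudes are therefore very rare, and a simulation over a grid of amplitudes can easily miss them.

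### B. Scope of the Results

The constants have not been optimized, and no numerical claim is made for a particular converter. Input noise, offsets and nonideal thresholds are not covered. Theorem 3 concerns corrections of $\hat A$, and does not restrict estimators that use the record in other ways. Finally, $\sqrt{\log\log N}$ is proved only as a lower bound for the worst amplitude. Whether it is the exact worst-case order is left open.

## V. Conclusions

For noise-free coherent records whose length is proportional to the number of excited codes, the normalized LS amplitude error can have any limit law. No constant multiple of the noise-model uncertainty gives a valid interval at all amplitudes and record lengths, even after a nondecreasing correction. In the range covered by Corollary 2, the fraction of amplitudes at which a factor $K$ fails is doubly exponentially small in $K^2$, and this form of decay is sharp.

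## Appendix A. Frequency Domain Expansion of the Error

Unless stated otherwise, $c$, $C$ and the constants implied by $O$ and $\ll$ depend only on $\alpha,\beta$. They may change from line to line. The integer $N$ is large, and $Y\ge2$.

By (3), $c_{k,m}\ll k^{-3/2}$, and $c_{k,m}=0$ unless $m\ll k$. Also, $|c_{k,m}(r)-c_{k,m}(r')|\ll k^{-3/2}|r-r'|^{1/4}$. Hence, for every phase array,

$$\|X_k\|\ll\frac1k,\qquad \|S_Y\|^2\le\sum_{m}\Big(\sum_{k\le Y}c_{k,|m|}\Big)^2\ll\sum_{|m|\ll Y}\frac1{1+|m|}\ll\log Y, \tag{A.1}$$

$$\|S_Y(r,\xi)-S_Y(r',\xi)\|\ll|r-r'|^{1/4}\log Y. \tag{A.2}$$

If $\xi_{k,m}-\xi'_{k,m}=O(k/Y)$ modulo $2\pi$ for all active pairs with $k\le Y$, then

$$\|S_Y(r,\xi)-S_Y(r,\xi')\|\ll1, \tag{A.3}$$

because each of the $O(Y)$ Fourier coefficients changes by $O(Y^{-1/2})$.

The first lemma is a weak but uniform form of Debye's approximation for Bessel functions.

**Lemma A.1.** *For $x\ge1$, integer $n\ge0$ and $y=n/x$,*

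$$J_n'(x)=-\sqrt{\frac2{\pi x}}\,(1-y^2)_+^{1/4}\sin\Big(x\omega(y)-\frac\pi4\Big)+O(x^{-3/5}).$$

*If $n\ge2x$, then $J_n'(x)=O(1/n)$. The constants are absolute.*

*Proof.* With $\psi(\theta)=x\sin\theta-n\theta$, Bessel's integral gives

$$J_n'(x)=-\frac1\pi\operatorname{Im}\int_0^\pi\sin\theta\,e^{i\psi(\theta)}\,d\theta .$$

Put $\theta_0=\arccos\min(y,1)$, $\delta=x^{-2/5}$ and $v(\theta)=\sin\theta/(\cos\theta-y)$. The integrand equals $v\,(e^{i\psi})'/(ix)$. The derivative $v'=(1-y\cos\theta)/(\cos\theta-y)^2$ changes sign at most once. Since $\sin\theta\le2\sin\frac{\theta+\theta_0}2$, we have $|v|\le1/|\sin\frac{\theta-\theta_0}2|$. Integration by parts thus bounds the contribution of $|\theta-\theta_0|\ge\delta$ by $O(1/(x\delta))=O(x^{-3/5})$.

If $\theta_0\le\delta$, the remaining integral is $O(\delta^2)$ and the stated main term is $O(\sqrt{\delta/x})$. Both are $O(x^{-3/5})$.

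If $\theta_0>\delta$, put $s=\sin\theta_0$. On $|\theta-\theta_0|\le\delta$, replace the integrand by $s\exp(i\psi(\theta_0)-ixs(\theta-\theta_0)^2/2)$, at a cost $O(\delta^2+x\delta^4)$. Extending the integral to $\mathbb R$ costs $O(1/(x\delta))$. The resulting Fresnel integral is $\sqrt{2\pi s/x}\,e^{i(x\omega(y)-\pi/4)}$, which gives the main term.

If $y\ge2$, then $|v|\ll1/y$ on $[0,\pi]$, and integration by parts gives $O(1/n)$. ∎

**Lemma A.2.** *Uniformly in $Y$ and $a$,*

$$Z_a=S_Y(r,\Phi(a))+R_{Y,a}+O(N^{-1/10})\quad\text{in }\mathcal H,$$

*where, for every interval $J\subset[\alpha N,\beta N]$ of length at most $1$,*

$$\int_J\|R_{Y,a}\|^2\,da\ll\frac1Y. \tag{A.4}$$

*Proof.* Away from half-integers, the quantization error is the odd function

$$q(x):=\Big\lfloor x+\frac12\Big\rfloor-x=\sum_{k\ge1}\frac{(-1)^k}{\pi k}\sin(2\pi kx).$$

Put $\theta_j=\varphi+2\pi j/N$. After reordering the samples, (2) gives, for all but finitely many $\varphi$,

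$$\frac{\hat A}\Delta=|a+w|,\qquad w=\frac2N\sum_jq(a\cos\theta_j)\,e^{-i\theta_j},\qquad|w|\le1 .$$

The sum $w$ is unchanged when $\varphi$ is shifted by $2\pi/N$ or by $\pi$, and is conjugated when $\varphi$ changes sign. This proves the symmetries stated in Section III-A. Since $|a+w|=a+\operatorname{Re}w+O(1/a)$,

$$Z_a=\sum_{k\ge1}U_k+O(N^{-1/2}),\qquad U_k:=\sqrt{6N}\,\frac{2(-1)^k}{\pi kN}\sum_j\sin(2\pi ka\cos\theta_j)\cos\theta_j .$$

Differentiate $\cos(x\cos\theta)=\sum_{n\text{ even}}i^nJ_n(x)e^{in\theta}$ in $x$, and average over the $\theta_j$. Only multiples of $L$ survive, so

$$U_k=-\frac{2\sqrt{6N}}{\pi k}\sum_{m\in\mathbb Z}(-1)^{k+mL/2}J'_{|m|L}(2\pi ka)\,e^{imt}.$$

Apply the first part of Lemma A.1 to the $O(k)$ terms with $|m|\rho<2k$, and the second part to the others. This gives

$$\|U_k-X_k(r,\Phi(a))\|\ll\frac{\sqrt N}k\Big(\sqrt k\,(kN)^{-3/5}+\frac1{N\sqrt k}\Big)\ll N^{-1/10}k^{-11/10}.$$

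Summing over $k\le Y$ proves the expansion, with $R_{Y,a}=\sum_{k>Y}U_k$. It also follows that $\|U_k\|\ll1/k$, and the same proof gives this bound for $\alpha N/2\le a\le2\beta N$.

To prove (A.4), regard $(a,\varphi)$ as polar coordinates of $z\in\mathbb R^2$. Then $P_k(z):=aU_k$ is a finite sum of linear functions multiplied by exponentials $e^{2\pi i\langle z,\zeta\rangle}$ with $|\zeta|=k$.

Fix a radial Schwartz function $\chi\ge0$ such that $\chi\ge1$ on $|z|\le2$ and its Fourier transform is supported in $|\zeta|\le1/2$. For $a_0\in J$, put

$$W(z):=\int_{|z'|=a_0}\chi(z-z')\,|dz'| .$$

This weight is radial, $W\ge1$ when $\big||z|-a_0\big|\le1$, and $\int W\ll N$. Its Fourier transform is also supported in $|\zeta|\le1/2$. Frequencies belonging to different $P_k$ are at distance at least $1$, so the $P_k$ are orthogonal in $L^2(W\,dz)$.

For $a_0/2\le|z|\le2a_0$, the angular mean of $P_k^2$ is $O(N^2/k^2)$. Elsewhere, $|P_k|\ll\sqrt N\,|z|/k$ and $W\ll N(N+|z|)^{-10}$. Hence $\int P_k^2W\ll N^3/k^2$. Orthogonality and Fatou's lemma give

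$$\int_Ja^3\|R_{Y,a}\|^2\,da\ll\sum_{k>Y}\frac{N^3}{k^2},$$

which is (A.4). ∎

## Appendix B. Joint Distribution of the Phases

For an active pair, differentiating (4) gives

$$\Phi_{k,m}'(a)=2\pi\sqrt{k^2-m^2\rho^2}. \tag{B.1}$$

**Lemma B.1.** *Let $B\ge2$, and let $I\subset[\alpha,\beta]$ be an interval of length at least $1/B$. Let $(k_j,m_j)$, $1\le j\le D$, be distinct primitive pairs, with $1\le D\le B$. Assume $k_j\le B$ and $1-m_j^2\rho^2/k_j^2\ge1/B$ on $I$. For integers $0<|n_j|\le B$, put $\Psi=\sum_jn_j\Phi_{k_j,m_j}$. Then*

$$\Big|\frac1{|I|}\int_Ie^{i\Psi(Nr)}\,dr\Big|\le B^{CD}N^{-1/(6D)} .$$

*Proof.* We may assume $B\le N^{1/6}$, since otherwise the bound is trivial. The change of variable from $r$ to $v=\rho^2$ distorts lengths by bounded factors. By (B.1), $\Psi'(a)=2\pi F(v)$, where

$$F(v)=\sum_jb_j,\qquad b_j=n_jk_j(1-\tau_jv)^{1/2},\qquad\tau_j=m_j^2/k_j^2 .$$

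With $z_j=\tau_j/(1-\tau_jv)$, the derivatives are

$$F^{(l)}(v)=\kappa_l\sum_jb_jz_j^{\,l},\qquad\kappa_l=\prod_{s=0}^{l-1}\Big(s-\frac12\Big),\qquad\frac14\le|\kappa_l|\le l! .$$

We have $|b_1|\ge B^{-1/2}$ and $|z_j|\ll B$. For $j\ge2$, we also have $|z_1-z_j|\ge|\tau_1-\tau_j|\ge B^{-4}$. Write $\prod_{j\ge2}(z-z_j)=\sum_{l<D}p_lz^l$. Then

$$b_1\prod_{j\ge2}(z_1-z_j)=\sum_{l<D}\frac{p_l}{\kappa_l}F^{(l)}(v).$$

It follows that, at every point,

$$\max_{l<D}|F^{(l)}|\ge B^{-CD},\qquad\text{while}\qquad\max_{l\le D}|F^{(l)}|\le B^{CD}.$$

The range of $v$ can therefore be cut into at most $B^{CD}$ intervals, on each of which one derivative of order $l<D$ has modulus at least $\eta=B^{-CD}$.

On such an interval, if $l\ge1$, the set $\{|F|\le\delta\}$ has measure $s\le2l(\delta/\eta)^{1/l}$. To see this, choose $l+1$ points of the set with consecutive gaps at least $s/l$. Their divided difference gives $\eta/l!\le\delta(2l/s)^l/l!$. If $l=0$, the set is empty unless $\delta\ge\eta$, so its measure is $O(\delta/\eta)$. Taking $\delta=N^{-1/6}$, we find that $|F|>N^{-1/6}$ outside a fraction $B^{CD}N^{-1/(6D)}$ of $I$.

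Finally, $|\Psi''|\le B^C/N$. With $\ell=N^{1/3}$, linearizing $\Psi$ gives

$$\Big|\frac1\ell\int_0^\ell e^{i\Psi(a+s)}\,ds\Big|\ll\min\Big(1,\frac1{\ell|F|}\Big)+B^CN^{-1/3}$$

whenever $[a,a+\ell]\subset NI$. Average this over $a$. The endpoints contribute $O(B\ell/N)$, and the lemma follows. ∎

**Regular intervals.** The pair $(k,m)$ changes from inactive to active at the *turning point* $r=mL/(2\pi kN)$. For $k\le Y$, there are $O(Y^2)$ turning points in $[0,2\beta]$. For integer $Y$, cut $[\alpha,\beta]$ into $Y^4$ equal intervals. Call one *regular* if its distance from all these points is at least its length.

All but a fraction $O(Y^{-2})$ of the intervals are regular. On a regular interval, every pair with $k\le Y$ is either inactive throughout or satisfies $1-m^2\rho^2/k^2\gg Y^{-4}$ throughout. By (A.2), fixing $r$ at one point of the interval changes $S_Y$ by $O(1)$ in norm.

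**The random model.** Let $r$ be uniform in $[\alpha,\beta]$, and let the $\xi_p$ be uniform angles, all independent. Write $\mathbf P$ and $\mathbf E$ for this model. The variables $\sin(\xi_{k,m}-\pi/4)$ are centered and orthogonal. Hence $S_Y$ converges in mean square to an $\mathcal H$-valued variable $S$, with $\mathbf E\|S-S_Y\|^2\ll1/Y$.

Collecting the multiples of each primitive pair $p=(k_p,m_p)$ gives

$$S=\sum_pG_p(r,\xi_p),\qquad\sup\|G_p\|\ll k_p^{-3/2},\qquad G_p=0\ \text{ unless }m_p\ll k_p. \tag{B.2}$$

The same bounds hold for the corresponding decomposition of $S_Y$.

**Lemma B.2.** *As $N\to\infty$ with fixed parity, the law of $Z_a$ in $\mathcal H$ under $\mu_N$ converges weakly to the law of $S$.*

*Proof.* Fix $Y$ and a closed interval containing no turning point with $k\le Y$. Apply Lemma B.1 to each of its subintervals. By Weyl's criterion, the active primitive phases with $k\le Y$ become uniform, mutually independent and independent of $r$. Since $S_Y$ is continuous, $S_Y(r,\Phi(a))$ converges in law to $S_Y(r,\xi)$.

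By Lemma A.2, the $\mu_N$-mean of $\|Z_a-S_Y(r,\Phi(a))\|^2$ is $O(1/Y+N^{-1/5})$. Now let $N\to\infty$ and then $Y\to\infty$. ∎

## Appendix C. Synthesis of a Prescribed Error Function

Let $\nu(m)$ be Euler's totient. For $m\ge1$, let $\mathcal K_m$ be the set of integers in $[2m\rho,\,2m\rho+m)$ that are coprime to $m$. It has exactly $\nu(m)$ elements. By (3), there is $c_0=c_0(\alpha,\beta)>0$ such that

$$w_m:=\sum_{k\in\mathcal K_m}c_{k,m}(r)\ge c_0\,\nu(m)\,m^{-3/2}. \tag{C.1}$$

Two classical facts are needed.

- Landau's estimate: $\sum_{m\le x}1/\nu(m)\ll\log x$ for $x\ge2$.
- Van der Corput's lemma [21, Ch. VIII]: on an interval, $|\int ge^{i\psi}|\ll(\sup|g|+\int|g'|)\,\eta^{-1/s}$ if $|\psi^{(s)}|\ge\eta$, where either $s=2$, or $s=1$ and $\psi'$ is monotone.

**Lemma C.1.** *Given $f\in\mathcal M$ and $\varepsilon>0$, there is $\Lambda_0\ge1$ with the following property. For all $K\ge1$ and $\Lambda\ge\Lambda_0K^2$, there is a polynomial*

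$$h(t)=\sum_{e^\Lambda\le m\le e^{5\Lambda}}h_m\cos mt,\qquad|h_m|\le c_0\,\nu(m)\,m^{-3/2}, \tag{C.2}$$

*such that $d(h/K,f)<\varepsilon$.*

*Proof.* Functions on $[0,\pi]$ are extended evenly, and constants in this proof may depend on $f$ and $\varepsilon$.

Choose $g\in C^1[0,\pi]$ with $d(g,f)<\varepsilon/4$. Let $P$ be $1$ minus a Fejér kernel of high order. Then $P$ is a real trigonometric polynomial with mean zero. Since the kernels tend to zero in measure, we can arrange that

$$\frac1{2\pi}\int_0^{2\pi}\min\big(1,\ \sup|g|\cdot|P-1|\big)<\frac\varepsilon4 .$$

On $[0,\pi]$, define

$$\psi(t)=e^{\Lambda(1+t)},\qquad g_\Lambda(t)=g(t)\,P(\psi(t)).$$

For every integer $l\ne0$, we have $\int_0^\pi e^{il\psi}\to0$ as $\Lambda\to\infty$. Thus $\psi$ becomes uniformly distributed modulo $2\pi$, and $d(g_\Lambda,g)<\varepsilon/4$ for large $\Lambda$.

The cosine coefficient $b_m$ of $g_\Lambda$ is a fixed finite combination of the integrals $\int_0^\pi g\,e^{i(l\psi\pm mt)}dt$, with $l\ne0$. On the subinterval where $m/2\le|l|\psi'\le2m$, the second derivative of the phase has modulus $\Lambda|l|\psi'\ge\Lambda m/2$. For large $\Lambda$, this subinterval is empty unless $e^\Lambda\le m\le e^{5\Lambda}$. On the at most two remaining subintervals, the first derivative is monotone and has modulus at least $\frac12\max(m,e^\Lambda)$. Therefore

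$$|b_m|\ll(\Lambda m)^{-1/2}\ \text{ for }e^\Lambda\le m\le e^{5\Lambda},\qquad|b_m|\ll\frac1{\max(m,e^\Lambda)}\ \text{ otherwise}.$$

Set $h_m=Kb_m$ when this is allowed by (C.2), and $h_m=0$ otherwise. The squares of the coefficients outside the band have sum $O(e^{-\Lambda})$. A discarded coefficient inside the band satisfies

$$b_m^2\le\frac{K|b_m|^3m^{3/2}}{c_0\,\nu(m)}\ll\frac{K\Lambda^{-3/2}}{\nu(m)} .$$

By Landau's estimate, $\|g_\Lambda-h/K\|^2\ll e^{-\Lambda}+K\Lambda^{-1/2}\ll\Lambda_0^{-1/2}$. For large $\Lambda_0$, this gives $\|g_\Lambda-h/K\|<\varepsilon/2$. ∎

**Producing $h$ from the phases.** Fix $r$ and a polynomial $h$ as in (C.2). For $p=(k,m)$ with $k\in\mathcal K_m$ and $h_m\ne0$, replace the uniform law of $\xi_p$ by the density

$$\frac1{2\pi}\Big(1+\frac{h_m}{w_m}\sin\Big(\xi_p-\frac\pi4\Big)\Big).$$

It is nonnegative by (C.1). Keep the other angles uniform and all angles independent. Only finitely many laws have changed, so the new measure $\tilde{\mathbf P}$ has a bounded density with respect to the old one.

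For a modified pair, $\sin(l\xi_p-\pi/4)$ has mean $h_m/(2w_m)$ if $l=1$, and mean zero if $l\ge2$. Hence $\sum_p\tilde{\mathbf E}\,G_p=h$. By independence and (B.2),

$$\tilde{\mathbf E}\,\Big\|\sum_{k_p>Y_0}G_p-h\Big\|^2\le\frac C{Y_0}\qquad\text{if }1\le Y_0<2\rho e^\Lambda, \tag{C.3}$$

$$\tilde{\mathbf E}\,\|S_Y-h\|^2\le C\qquad\text{if }Y\ge(2\rho+1)e^{5\Lambda}. \tag{C.4}$$

The constant $C$ does not depend on $h$.

## Appendix D. Proof of Theorem 1 and Corollary 1

The set

$$\mathcal O=\Big\{z\in\mathcal H:\ d(z,f)<\varepsilon,\ \Big|\frac1{2\pi}\int_0^{2\pi}z\Big|<\varepsilon\Big\}$$

is open. By Lemma B.2 and the portmanteau theorem, it suffices to show $\mathbf P(S\in\mathcal O)>0$ for each parity of $N$.

The only primitive pair with $m=0$ is $(1,0)$, so the mean of $S$ over $t$ is $G_{(1,0)}$. This is a continuous function of $\xi_{1,0}$ with average zero. For every $r$, the event $|G_{(1,0)}|<\varepsilon$ therefore has positive probability.

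Choose $Y_0$ so that $C/Y_0<\varepsilon^2/4$ in (C.3). Fix $r$ and all angles with $k_p\le Y_0$, subject to this event. Put $S_{\rm low}=\sum_{k_p\le Y_0}G_p$. Apply Lemma C.1 to $f-S_{\rm low}$, with $K=1$, accuracy $\varepsilon/2$, and $\Lambda$ so large that $2\rho e^\Lambda>Y_0$.

By (C.3), the event $\|S-S_{\rm low}-h\|<\varepsilon/2$ has positive probability under the modified law of the remaining angles. By absolute continuity, it also has positive probability under their uniform law. On this event, $S\in\mathcal O$. Fubini's theorem completes the proof of Theorem 1. ∎

For Corollary 1, let $f(t)$ be the quantile function of the given law at $|t|/\pi$, for $0<|t|<\pi$. Apply Theorem 1 with $\varepsilon$ decreasing to zero slowly enough as $N\to\infty$. Convergence in measure implies convergence in distribution. ∎

## Appendix E. Proof of Theorems 2 and 3

### A. The Lower Bound (6)

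Apply Lemma C.1 to $f$ with accuracy $\varepsilon/2$ and $\Lambda=\Lambda_0K^2$, obtaining $h$. Put $Y=\lceil e^{6\Lambda}\rceil$. By taking $K_0$ large and the constant $c$ of Theorem 2 small, we ensure that $Y$ is large and $Y\le(\log N)^{1/6}$.

Choose a regular interval $I$ and a point $r_0\in I$. By (C.4), there is a phase array $\xi^*$ with

$$\|S_Y(r_0,\xi^*)-h\|\ll1. \tag{E.1}$$

Consider the $D\ll Y^2$ primitive pairs that are active on $I$ and have $k_p\le Y$. Let $\mathcal E$ be the set of $a\in NI$ at which each of their phases $\Phi_p(a)$ is within $1/Y$ of $\xi_p^*$, modulo $2\pi$. To estimate its measure, put $n=Y^5$ and

$$Q(\xi)=\prod_p\cos^{2n}\Big(\frac{\xi_p-\xi_p^*}2\Big).$$

This trigonometric polynomial takes values in $[0,1]$. Its constant term is at least $(2n+1)^{-D}$, and the moduli of its coefficients sum to $1$. For $a\in NI\setminus\mathcal E$, we have $Q(\Phi(a))\le e^{-Y^3/4}$, because $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$. Lemma B.1, with $B=CY^5$, gives

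$$\frac{|\mathcal E|}{N|I|}\ge(2n+1)^{-D}-e^{-Y^3/4}-Y^{CD}N^{-1/(6D)} .$$

The first term is at least $\exp(-CY^2\log Y)$. The last is at most $\exp(-cY^4)$, since $\log N\ge Y^6$. Thus $\mu_N(\mathcal E)\ge e^{-Y^3}$ for large $Y$.

Cut $NI$ into equal cells of length between $1/Y$ and $2/Y$, and let $J$ be a cell that meets $\mathcal E$. By (B.1), throughout $J$ we have $\Phi_{k,m}(a)-\xi^*_{k,m}=O(k/Y)$ modulo $2\pi$, for all active pairs with $k\le Y$. Then (A.2), (A.3) and (E.1) give

$$\|S_Y(r,\Phi(a))-h\|\ll1\qquad(a\in J).$$

By (A.4), the mean of $\|R_{Y,a}\|^2$ over $J$ is $O(1)$. Markov's inequality and Lemma A.2 show that $\|Z_a-h\|\le C$ on at least nine tenths of $J$. If $K_0>2C/\varepsilon$, it follows that

$$d(Z_a/K,f)<\varepsilon\quad\text{on at least nine tenths of every cell that meets }\mathcal E. \tag{E.2}$$

These cells cover $\mathcal E$, so the left side of (6) is at least $\frac9{10}e^{-Y^3}$. Since $Y=\lceil e^{6\Lambda_0K^2}\rceil$, this proves (6). ∎

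### B. The Upper Bound (7)

By (A.1), there is $c_1>0$ such that $M=\lfloor e^{c_1K^2}\rfloor$ satisfies $\|S_M\|\le K/2$ for all $r$ and $\xi$. By the choice of $K_0$ and $c$, we may assume that $M$ is large and $M\le(\log N)^{1/4}$.

Put $Y=2^M$. By (A.4), $\|R_{Y,a}\|\le1$ outside a fraction $O(2^{-M})$ of amplitudes. The intervals that are not regular account for a fraction $O(Y^{-2})$.

Fix a regular interval $I$ and $r_0\in I$, and put $H(\xi)=S_Y(r_0,\xi)-S_M(r_0,\xi)$. Grouped by primitive pairs, $H=\sum_pH_p(\xi_p)$ is a sum of independent centered terms in the random model. For $p\ne(1,0)$, different multiples of $p$ occupy different frequencies. Therefore

$$\sum_p\sup\|H_p\|^2\ll\Big(\sum_{k>M}k^{-3/2}\Big)^2+\sum_{k>M}k\cdot k^{-3}\ll\frac1M,$$

and in particular $\mathbf E\|H\|\ll M^{-1/2}$.

McDiarmid's inequality [22] states that a function of independent variables, which changes by at most $\delta_p$ when only the $p$-th variable changes, exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum\delta_p^2)$. Applying it to $\|H\|$ and integrating the tail gives

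$$\mathbf E\|H\|^{2n}\le(Cn/M)^n\qquad(n\ge1).$$

Take $n=\lfloor c_2M\rfloor$, with $c_2>0$ so small that this bound is at most $e^{-n}$.

The function $\|H(\xi)\|^{2n}$ is a trigonometric polynomial. Each term involves at most $2n$ active primitive angles, with integer multipliers of modulus at most $2nY$. By the sum in (A.1), the moduli of the coefficients add up to at most $(C\log Y)^n$. Lemma B.1, with $B=CY^4$, gives

$$\frac1{|I|}\int_I\|H(\Phi(Nr))\|^{2n}\,dr\le e^{-n}+Y^{Cn}N^{-1/(12n)}\le e^{-n}+e^{CM^2-cM^3}\le2e^{-n}.$$

Hence $\|H(\Phi(a))\|\le1$ outside a fraction $2e^{-n}$ of $NI$.

All the exceptional sets together have $\mu_N$-measure at most $e^{-cM}$. Outside them, Lemma A.2 and (A.2) give $\|Z_a\|\le K/2+O(1)\le K$. This proves (7). ∎

### C. Proof of Corollary 2

For the lower bound, use (6) with $f\equiv2$ and $\varepsilon=\gamma$, noting that $\Pr(|Z_a|\le K)\le d(Z_a/K,2)$.

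For the upper bound, $\Pr(|Z_a|\le K)<\gamma$ implies $\|Z_a\|>K\sqrt{1-\gamma}$. Apply (7) and adjust the constants. ∎

### D. Proof of Theorem 3

Let $f(t)=2$ for $|t|<\pi/2$ and $f(t)=-2$ for $\pi/2\le|t|\le\pi$. Use (E.2) with $\varepsilon=1/6$ and $K=c\sqrt{\log\log N}$.

The shift $K/\sqrt{6N}$ is negligible compared with the cell length, which is at least $(\log N)^{-1/6}$. A set filling nine tenths of a cell must therefore meet its translate by this shift. This gives two amplitudes $A_1$ and $A_2=A_1+Ku$, both with $d(Z_a/K,f)<1/6$. Let $A_*$ be their midpoint.

At $A_1$, with probability at least $\frac12-\frac16=\frac13$, we have $\hat A>A_1+Ku>A_*$. At $A_2$, with probability at least $\frac13$, we have $\hat A<A_2-Ku<A_*$.

If $T(A_*)\ge A_*$, the first event implies $T(\hat A)-A_1\ge Ku/2$. If $T(A_*)<A_*$, the second implies $A_2-T(\hat A)\ge Ku/2$. In either case the theorem follows. ∎
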